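# THE EXACT PRICE OF AN EXPERT'S ERROR IN HIGH-DIMENSIONAL BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization (BO) often starts from an expert's belief about the location of the optimum. Existing guarantees mainly show that a wrong belief does little harm. They do not say how the cost of optimization depends on how wrong the expert is. We determine this dependence for exact evaluations of functions in the unit ball of the squared exponential RKHS. If the expert's guess is within $r$ lengthscales of the optimum, and $r^2\ll d\le e^{o(r^2)}$, the optimal number of evaluations over all randomized adaptive strategies is $\exp((1/e+o(1))r^2)$. If the evaluations must be chosen in one batch, it is $2^{(1+o(1))r^2}$. For an arbitrary prior $\pi$, the cost is at most of order $d/\int e^{-c\|x^*-y\|^2}\pi(dy)$ for every $c>1/e$, and no strategy guarantees this for $c<1/e$. The adaptive upper bound uses a branching particle system. The matching lower bound uses a new dimension-free moment inequality for sparse exponential sums.

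## 1 INTRODUCTION

BO is used when each evaluation of an objective is expensive, so any information available before the search is valuable. Practitioners can often name a promising configuration, and several methods accept this knowledge as a distribution over the location of the optimum (Souza et al., 2021; Hvarfner et al., 2022; 2024).

`DynMeanBO` (Anonymous) places that distribution in the Gaussian process mean and lets its weight decay. Its theorems state that the usual convergence rates survive. Its experiments, which use the squared exponential kernel and Gaussian priors displaced from the optimum, show an effect that those theorems do not address: performance depends strongly on the displacement. This suggests a question that is independent of the choice of mean function, decay schedule and acquisition function. *If the expert is off by $r$ lengthscales, how many evaluations does it take to correct the error?*

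We answer this question in high dimension, including the constant in the exponent. The contributions are:

- The optimal cost is $\exp((1/e+o(1))r^2)$. With a larger exponent, any fixed accuracy can be reached. With a smaller one, a peak of height almost one goes undetected.
- The optimal cost of a single batch, such as an initial design, is $2^{(1+o(1))r^2}$. Feedback therefore lowers the exponent from $0.693\ldots$ to $0.367\ldots$.
- For arbitrary priors, one Gaussian smoothing of $\pi$ controls the cost, and $1/e$ is its critical parameter.
- The adaptive lower bound follows from a new moment inequality for sums of $n$ exponentials in any number of variables.

## 2 BACKGROUND

**Notations.** $B(y,r)$ is a closed Euclidean ball, and logarithms are natural. The product $x\cdot z=\sum_i x_iz_i$ is bilinear, also on $\mathbb C^d$. Throughout, $X\sim\mathcal N(0,I_d)$ is real, and $Z\sim\gamma$ is a standard complex Gaussian vector with $\mathbb E|Z_i|^2=1$. The orthogonal projection onto $V$ is $\Pi_V$.

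### 2.1 Bayesian Optimization

We use the noise-free model of Bull (2011). A *strategy* with budget $n$ evaluates $f$ exactly at no more than $n$ points and returns a point $\hat x$. It may be randomized and adaptive, and its computation is unrestricted. This covers every choice of prior mean, decay schedule and acquisition function. A *one-batch strategy* chooses all evaluation points before seeing any value.

### 2.2 The Squared Exponential Kernel

Distances are measured in lengthscales, so $k(x,x')=e^{-\|x-x'\|^2/2}$. Let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$. If $\|f\|_k\le1$, then $|f|\le1$ and $f$ is 1-Lipschitz.

The RKHS has the following description (Bargmann, 1961; Steinwart et al., 2006). Its elements are the functions $f(x)=e^{-\|x\|^2/2}F(x)$, where $F=\sum_{p\ge0}F_p$ is a sum of real homogeneous polynomials of degree $p$ and

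$$\|f\|_k^2=\sum_p\mathbb E|F_p(Z)|^2<\infty. \tag{1}$$

The function $F$ is entire, with $|F(z)|\le\|f\|_ke^{\|z\|^2/2}$. Put $f_p(x)=e^{-\|x\|^2/2}F_p(x)$ and $e_x(z)=e^{x\cdot z-\|x\|^2/2}$. Then

$$f_p(x)=\mathbb E\big[F_p(Z)\overline{e_x(Z)}\big]. \tag{2}$$

For a unit vector $v$,

$$k(rv,y)=e^{-\|y\|^2/2}\sum_p\sqrt{q_p/p!}\,(v\cdot y)^p,\qquad q_p=e^{-r^2}r^{2p}/p!. \tag{3}$$

The terms of (3) are orthogonal, and their squared norms are the Poisson probabilities $q_p$.

### 2.3 Expert Prior

The simplest prior is a guess, taken to be the origin, together with an error bound $r$. Let $N(d,r,\epsilon)$ be the least budget for which some strategy satisfies

$$\mathbb P\Big(f(\hat x)\ge\max_{B(0,r)}f-\epsilon\Big)\ge\tfrac23\qquad\text{for all }\|f\|_k\le1 .$$

Define $N^{\rm batch}$ in the same way for one-batch strategies. For a general prior $\pi$, define the *score*

$$m_c(x)=\int e^{-c\|x-y\|^2}\,\pi(dy).$$

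## 3 RELATED WORK

The analyses of πBO (Hvarfner et al., 2022), `DynMeanBO` and HapBO (Giroux et al., 2026) bound the damage that a prior can do to a standard method. Hennig et al. (2026) prove savings from informative priors in multi-fidelity best-arm identification. None of these identifies the optimal cost of a continuous problem as a function of the expert's error.

For exact evaluations, Bull (2011) obtains minimax rates in fixed dimension from bumps with disjoint supports. No such bumps exist in the squared exponential RKHS, where any evaluation can carry information about a distant peak. Xu et al. (2024) obtain lower bounds for deterministic strategies from metric entropy. The lower bounds of Scarlett et al. (2017) and Ma & Scarlett (2026) rely on observation noise.

The closest high-dimensional upper bound is due to Kunsch (2018). Building on Mathé (1991), he shows that randomization makes uniform approximation in certain RKHSs possible with polynomially many *arbitrary linear measurements*. Krieg et al. (2024) and Krieg (2026) study how much randomization can gain on general convex classes. We are not aware of earlier work that determines either exponent in Theorem 1.

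Several ingredients are borrowed.

- Our algorithm is a form of particle splitting (Kahn & Harris, 1951; Aldous & Vazirani, 1994; Dean & Dupuis, 2009). Its truncation is in the spirit of Chatterjee & Diaconis (2018).
- Lower bounds from Gaussian instances follow Heinrich (1992). Our adaptive instance is a variant of the spiked tensor model (Richard & Montanari, 2014).
- The proof of Theorem 3 applies the semigroup method of hypercontractivity (Gross, 1975) to a low-rank matrix of the kind used in the partial derivative method (Nisan & Wigderson, 1996). Erdélyi et al. (2020) give related one-dimensional bounds for sparse exponential sums.

## 4 METHODOLOGY

Section 4.1 explains the constant $1/e$ informally, Section 4.2 gives the algorithm, and Section 4.3 states the results.

### 4.1 Probing Around the Expert's Guess

By (3), a peak at distance $r$ lives in degrees $p\approx r^2$. Real evaluations near the guess determine $F_p(z)$, to any accuracy, at a complex point $z$ (Lemma 1). We call such a measurement a *probe*.

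Suppose that $F_p$ contains the unit-norm peak $(v\cdot z)^p/\sqrt{p!}$. A Gaussian probe has $|v\cdot z|^2\ge sp$ with probability $e^{-sp}$. At that alignment, the peak has squared size about $(es)^p$. The rest of the function can supply a background of size about one, so the peak first becomes visible at $s=1/e$. Reaching that alignment takes $e^{p/e}$ probes.

Two things must be proved. First, the search can continue from $s=1/e$ to $s=1$ at no further exponential cost, whatever the background. Second, no arrangement of exact evaluations can cancel the background earlier.

### 4.2 Optimization by Branching Probes

Let $\tilde F$ be the computed approximation of $F_p$, and put $I(z)=(1+|\tilde F(z)|)^2$. Probes reproduce in proportion to $I$. The norm bound (1) keeps the expected population small. Analyticity ensures that every large value can be reached through sufficiently large intermediate values. Appendix A specifies the parameters, the net $\mathcal N$ and the path functional $H_x$.

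**Algorithm 1** Optimization by branching probes

**Require:** guess (the origin), radius $r$, accuracy $\epsilon$, generations $T$, degree cutoff $P$, repetitions $J$, sizes $n_p$

1. Set $\rho=e^{-1/(2T)}$. Evaluate $f(0)$, which determines $f_0$.
2. For each $p=1,\dots,P$, repeat the following $J$ times independently.
   - Draw a Poisson$(n_p)$ number of particles from $\gamma$, each with weight $1/n_p$. They form generation 0.
   - For $t=1,\dots,T$, give each particle of generation $t-1$, with position $z$ and weight $w$, a Poisson$(n_pwI(z))$ number of children. Each child has weight $1/(n_pI(z))$ and position $\rho z+\sqrt{1-\rho^2}\,\xi$, with a fresh $\xi\sim\gamma$.
   - Estimate $f_p(x)$ by summing $w\,H_x(\text{ancestral path})$ over generation $T$.
3. Let $\hat f(x)$ be $f_0(x)$ plus the sum over $p$ of the medians of the $J$ estimates.
4. **Return** a maximizer of $\hat f$ on $\mathcal N$.

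### 4.3 Theoretical Analysis

The main result follows directly from Theorems 2 and 4 below. Proofs are in Appendices A–D.

**Theorem 1 (Price of an expert's error).** *Fix $\epsilon\in(0,1/2)$. Let $r\to\infty$, with $r^2=o(d)$ and $\log d=o(r^2)$. Then*

$$\frac{\log N(d,r,\epsilon)}{r^2}\to\frac1e,\qquad\frac{\log N^{\rm batch}(d,r,\epsilon)}{r^2}\to\log2 .$$

**Upper bounds.** These hold in every dimension and for every radius.

**Theorem 2.** *For each $c>1/e$ there is $C=C(c)$ with the following property. Let $\mathcal X\subset\mathbb R^d$ be compact, $y$ an interior point, $r>0$ and $\epsilon\in(0,1)$. Algorithm 1, centered at $y$, uses at most $Cd\,\epsilon^{-C}e^{cr^2}$ evaluations, all in $\mathcal X$. For every $\|f\|_k\le1$, with probability at least $2/3$ it returns $\hat x\in\mathcal X$ with*

$$f(\hat x)\ge\max_{\mathcal X\cap B(y,r)}f-\epsilon .$$

*If $c>\log2$, a one-batch strategy has the same guarantee.*

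**Lower bounds.** The following inequality limits the cancellation that $n$ exact evaluations can produce.

**Theorem 3 (Sparse exponential sums).** *Let $\psi(x)=\sum_{i=1}^nc_ie^{y_i\cdot x}$, with $c_i\in\mathbb R$ and $y_i\in\mathbb R^d$. For $0<\theta\le1/2$,*

$$\mathbb E|\psi(X)|^{2\theta}\le n^{1-\theta}\Big(\mathbb E\,\psi(\sqrt\theta X)^2\Big)^\theta .$$

No separation between the $y_i$ is assumed. This matters because a strategy may cluster its evaluations to compute high-order derivatives.

**Theorem 4.** *Fix $\kappa>0$, and let $r\to\infty$ with $d/r^2\to\infty$. Evaluations may be placed anywhere in $\mathbb R^d$. Call a run successful if $f(\hat x)\ge\max_{B(0,r)}f-\epsilon$.*

*(a) Fix $\epsilon\in(0,1)$. Every strategy with budget $e^{(1/e-\kappa)r^2}$ succeeds with probability $o(1)$ on some $f$ with $\|f\|_k\le1$.*

*(b) Fix $\epsilon\in(0,1/2)$. Every one-batch strategy with budget $e^{(\log2-\kappa)r^2}$ succeeds with probability at most $1/2+o(1)$ on some $f$ with $\|f\|_k\le1$.*

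**Arbitrary priors.** The expert need not supply an error bound. Say that a strategy *serves* $x$ if $\mathbb P(f(\hat x)\ge f(x)-1/2)\ge2/3$ for all $\|f\|_k\le1$.

**Theorem 5.** *(a) Let $c>1/e$, and let $\pi$ be a prior on the interior of a compact set $\mathcal X$. For every $n$ and $\epsilon\in(0,1)$, there is a strategy with budget $n$ such that, for all $\|f\|_k\le1$ and $x\in\mathcal X$,*

$$\mathbb P\big(f(\hat x)<f(x)-\epsilon\big)\le2\exp\Big(-\frac{n\,m_c(x)\,\epsilon^C}{Cd}\Big),\qquad C=C(c).$$

*(b) For $0<c<1/e$, statement (a) is false, even with $d$ replaced by $d^C$.*

*(c) For any sequence of strategies $u_n$ with budgets $n=1,2,\dots$, there is a prior $\pi$ on $\mathbb R^d$ such that $u_n$ serves $x$ only if $n\ge c_0\,m_{1/2}(x)^{-1/7}$. Here $c_0>0$ is universal.*

Taking $x=x^*$ in (a) bounds the simple regret. Part (c) says that every method implicitly commits to a prior, and pays polynomially in the inverse score of that prior.

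## 5 CONCLUSION

When $\log d\ll\log n\ll d$, a budget of $n$ exact evaluations corrects an expert's error of up to $(1+o(1))\sqrt{e\log n}$ lengthscales, and no more. No mean function or decay schedule can extend this reach. A single batch reaches $(1+o(1))\sqrt{\log_2n}$.

These results count evaluations only. The algorithm needs high precision and a global maximization of its surrogate, and we report no experiments. Theorem 5(c) is tight only up to a power. The exact exponent for $d$ proportional to $r^2$, and for Matérn kernels, remains open.

## A PROOF OF THEOREM 2

The RKHS norm is translation invariant, so take $y=0$.

### A.1 Complex Probes from Real Evaluations

**Lemma 1.** *For any $z\in\mathbb C^d$ and $\eta>0$, the value $F_p(z)$ can be computed within $\eta$, for all $\|f\|_k\le1$, from $(p+1)^2$ nonadaptive evaluations in any given neighborhood of the origin.*

*Proof.* Write $z=a+ib$ and $\Phi(s,t)=F(sa+tb)$. Then

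$$F_p(z)=\sum_{j=0}^p\frac{i^j\,\partial_s^{p-j}\partial_t^j\Phi(0,0)}{(p-j)!\,j!}.$$

Replace the derivatives by forward differences on $\{0,h,\dots,ph\}^2$. The bound $|F(z)|\le e^{\|z\|^2/2}$ and Cauchy's estimates make the error $O(h)$, uniformly in $f$. Choose $h$ small enough as a function of $\|z\|$, $p$, $\eta$ and the neighborhood. ∎

### A.2 Estimating One Degree Adaptively

Fix $p,T\ge1$ and $0<\eta\le1/(2T)$. Lemma 1 gives a function $\tilde F$ with $|\tilde F-F_p|\le\eta$ everywhere. By (1), $\mathbb E|\tilde F(Z)|^2\le4$ and $\mathbb EI(Z)\le9$.

It suffices to estimate $f_p(x)$ when $\|x\|^2=p$. Indeed, $f_p(0)=0$, and otherwise $f_p(x)=\lambda f_p(\sqrt p\,x/\|x\|)$ with the known factor $\lambda=(\|x\|^2/p)^{p/2}e^{(p-\|x\|^2)/2}\le1$. We extend $H_x$ off this sphere by the same rule.

Let $Z_0,\dots,Z_T$ be the stationary reversible chain $Z_t=\rho Z_{t-1}+\sqrt{1-\rho^2}\,\xi_t$. Put

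$$s_t=\rho^{2(T-t)}=e^{-1+t/T}.$$

**Step 1: paths with large intermediate values.** Let $\omega=e^{2\pi i/(p+1)}$. For a parent $z$ and child $z'$, define

$$z^{(a)}=\rho z'+\omega^a(z-\rho z'),\qquad a=0,\dots,p .$$

Since $F_p$ has degree $p$, its average over these points is $F_p(\rho z')=\rho^pF_p(z')$. Let $\mathcal A$ be the set of indices maximizing $|\tilde F(z^{(a)})|$, and set

$$\chi(z,z')=(p+1)\,\mathbf 1\{0\in\mathcal A\}/|\mathcal A| .$$

If $\chi(z,z')>0$, then $|\tilde F(z)|\ge\rho^p|\tilde F(z')|-2\eta$.

Given $Z_t,\dots,Z_T$, the law of $Z_{t-1}-\rho Z_t$ is invariant under multiplication by $\omega$, which permutes the points $z^{(a)}$ cyclically. Hence $\chi(Z_{t-1},Z_t)$ has conditional mean one. Write $\chi=\prod_{t=1}^T\chi(z_{t-1},z_t)$. Integrating out $Z_0,Z_1,\dots$ in turn gives

$$\mathbb E[\chi\mid Z_T]=1,\qquad 0\le\chi\le(p+1)^T. \tag{4}$$

Iterating the one-step inequality and using $2T\eta\le1$ gives

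$$\chi>0\quad\Longrightarrow\quad I(z_t)\ge s_t^p\,|\tilde F(z_T)|^2\ \text{ for all }t. \tag{5}$$

**Step 2: the functional and its bias.** Define

$$L_t=\exp\big(2\sqrt{s_t}\,\mathrm{Re}(x\cdot z_t)-s_tp\big).$$

Along the chain, $L_t$ is a martingale of mean one, and $L_T=|e_x(z_T)|^2$. Under the law with density $L_T$, we have $\log L_t\sim\mathcal N(s_tp,2s_tp)$. Set

$$A=(p+1)^T/\eta,\qquad\ell=\log\big(2(T+1)A/\eta\big),\qquad\Delta=2\sqrt{p\ell}.$$

Define two events and the path functional by

$$\mathcal G_1=\big\{\eta|e_x(z_T)|\le|\tilde F(z_T)|\le|e_x(z_T)|/\eta\big\},\qquad\mathcal G_2=\big\{|\log L_t-s_tp|\le\Delta\text{ for all }t\big\},$$

$$H_x=\mathrm{Re}\big(\tilde F(z_T)\overline{e_x(z_T)}\big)\,\chi\,\mathbf 1_{\mathcal G_1\cap\mathcal G_2}.$$

The bias has three sources.

- Without the indicator, the expectation is within $\eta$ of $f_p(x)$, by (2) and (4).
- Outside $\mathcal G_1$, we have $|\tilde Fe_x|\le\eta(|e_x|^2+|\tilde F|^2)$. By (4), removing this set costs at most $5\eta$.
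- On $\mathcal G_1$, we have $|\tilde Fe_x|\chi\le AL_T$. Removing $\mathcal G_1\setminus\mathcal G_2$ therefore costs at most $2(T+1)Ae^{-\Delta^2/(4p)}=\eta$.

Thus $|\mathbb EH_x-f_p(x)|\le7\eta$.

**Step 3: variance.** By induction on $t$, the particle system satisfies

$$\mathbb E\sum_{\text{generation }t}w\,\varphi(\text{path})=\mathbb E\,\varphi(Z_0,\dots,Z_t) \tag{6}$$

for every nonnegative or integrable $\varphi$. In particular, each generation has expected size at most $9n_p$.

Let $g_t(z_0,\dots,z_t)$ be the integral of $H_x$ over continuations of the chain, and let $Y_t=\sum_{\text{generation }t}w\,g_t$. Then $Y_t$ is a martingale with mean $\mathbb EH_x$, and $Y_T$ is the estimator. The children of a particle $(z,w)$ contribute a compound Poisson sum to $Y_t$, with conditional variance $w\,\mathbb E[g_t^2\mid\text{path}]/(n_pI(z))$. With the convention $I(Z_{-1})=1$, equation (6) yields

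$$\mathrm{Var}\,Y_T=\frac1{n_p}\sum_{t=0}^T\mathbb E\frac{g_t^2}{I(Z_{t-1})}.$$

Always $|g_t|\le AL_t$. If $g_t\ne0$, some continuation has $H_x\neq0$. Then $L_t\le e^{s_tp+\Delta}$. For $t\ge1$, combining (5) with $\mathcal G_1$ and $\mathcal G_2$ also gives $I(z_{t-1})\ge\eta^2s_{t-1}^pe^{p-\Delta}$. Since $\mathbb EL_t=1$,

$$\mathbb E\frac{g_t^2}{I(Z_{t-1})}\le A^2\eta^{-2}\exp\big(2\Delta+p\,(s_t-1-\log s_t+1/T)\big)\qquad(t\ge1).$$

On $[1/e,1]$, the function $s-1-\log s$ is at most $1/e$. The term $t=0$ is at most $A^2e^{\Delta+p/e}$. Choose

$$n_p=4(T+1)A^2\eta^{-4}e^{2\Delta+(1/e+1/T)p}.$$

Then $\mathrm{Var}\,Y_T\le\eta^2/4$, so

$$\mathbb P\big(|Y_T-f_p(x)|>8\eta\big)\le1/4. \tag{7}$$

Each particle requires at most $p+2$ probes, and none of them depends on $x$. Since $2\Delta\le p/T+4T\ell$, the expected number of evaluations is at most

$$\big((p+1)/\eta\big)^{C(T)}e^{(1/e+2/T)p}. \tag{8}$$

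### A.3 Estimating One Degree in One Batch

Let $x=\sqrt p\,v$ with $\|v\|=1$, and put $u=v\cdot Z$. The mean value property gives $\mathbb E[F_p(Z)\mid u]=u^pF_p(v)$, and $|u|^2$ is standard exponential. Define

$$\varphi(u)=\frac{(p/e)^{p/2}\,u^{-p}\,\mathbf 1\{p/2\le|u|^2\le p/2+1\}}{e^{-p/2}(1-1/e)}.$$

Then $\mathbb E[F_p(Z)\varphi(u)]=f_p(x)$ and $|\varphi|\le2\cdot2^{p/2}$. Take probes of accuracy $\eta2^{-p/2}$. The variable $\mathrm{Re}(\tilde F\varphi)$ has bias at most $2\eta$ and second moment at most $16\cdot2^p$. Its average over $\lceil64\cdot2^p/\eta^2\rceil$ independent probes therefore satisfies (7).

### A.4 Combining the Degrees

Fix $\kappa\in(0,1)$ and put

$$P=\Big\lceil\frac{\kappa r^2+2\log(8/\epsilon)}{\log(1+\kappa)}\Big\rceil\le(1+\kappa)r^2+C(\kappa)\log(8/\epsilon),\qquad\eta=\frac{\epsilon}{64TP}.$$

By (3), Cauchy–Schwarz and the Poisson Chernoff bound, every $x\in B(0,r)$ satisfies

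$$\Big|\sum_{p>P}f_p(x)\Big|^2\le e^{\kappa r^2}(1+\kappa)^{-P}\le(\epsilon/8)^2 .$$

Let $\mathcal N\subset\mathcal X\cap B(0,r)$ be an $(\epsilon/2)$-net of size at most $(1+4r/\epsilon)^d$. Take $J=\lceil8\log(6P|\mathcal N|)\rceil$. By (7) and Hoeffding's inequality, each median has error above $8\eta$ with probability at most $e^{-J/8}$. Hence, with probability at least $5/6$, we have $|\hat f-f|\le\epsilon/4$ on all of $\mathcal N$. Since $f$ is 1-Lipschitz, the output is then $\epsilon$-optimal.

Stop and return the origin if the number of evaluations would exceed six times the bound on its expectation. This adds at most $1/6$ to the failure probability. By (8), after absorbing polynomial factors, the budget is at most

$$C(T,\kappa)\,d\,\epsilon^{-C(T,\kappa)}e^{(1/e+2/T+\kappa)P}.$$

Choose $T$ large and $\kappa$ small so that $(1/e+2/T+\kappa)(1+\kappa)\le c$. Using A.3 in place of A.2 proves the one-batch claim. ∎

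## B PROOF OF THEOREM 3

After merging and discarding terms, assume that the $y_i$ are distinct and the $c_i$ are nonzero. For $t\ge0$ and $x\in\mathbb R^d$, define the $n\times n$ matrices

$$K=\big[e^{\theta t\|y_i+y_j\|^2/4}\big]_{ij},\qquad S=K^{1/2},\qquad D=\mathrm{diag}(c_ie^{y_i\cdot x}),\qquad M=SDS .$$

Let $g(\lambda)=|\lambda|^{2\theta}$ and $U(t,x)=\mathrm{tr}\,g(M)$. For $t>0$, the matrix $K$ is a diagonally rescaled Gaussian kernel matrix, hence positive definite. So $M$ is symmetric and invertible, and $U$ is smooth for $t>0$. It is continuous up to $t=0$.

**Endpoints.** At $t=0$, the matrix $K$ has all entries one, and the only possibly nonzero eigenvalue of $M$ is $\psi(x)$. At $(t,x)=(1,0)$,

$$\mathrm{tr}\,M^2=\sum_{ij}c_ic_je^{\theta\|y_i+y_j\|^2/2}=\mathbb E\,\psi(\sqrt\theta X)^2 .$$

Using Hölder's inequality on the $n$ eigenvalues, we obtain

$$U(0,x)=|\psi(x)|^{2\theta},\qquad U(1,0)\le n^{1-\theta}\big(\mathbb E\,\psi(\sqrt\theta X)^2\big)^\theta .$$

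It suffices to show that $\partial_tU\ge\frac12\Delta_xU$. For a standard Brownian motion $B$, the process $U(1-s,B_s)$ is then a nonnegative local supermartingale on $[0,1)$. Fatou's lemma gives $\mathbb E\,U(0,B_1)\le U(1,0)$, which is the claim.

**Space derivatives.** Let $Y_l=\mathrm{diag}(y_{1l},\dots,y_{nl})$ and $E_l=\partial_{x_l}M=SY_lDS$. The matrix $E_l$ is symmetric, and $\partial_{x_l}^2M=E_lM^{-1}E_l$.

Work in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$. Put $b_{ij}=\sum_l(E_l)_{ij}^2=b_{ji}\ge0$ and $\phi(\lambda)=g(\lambda)/\lambda$, so that $g'=2\theta\phi$. The divided-difference formula for the derivative of a matrix function (Bhatia, 1997, Theorem V.3.3), applied to $g'(M)$, gives

$$\tfrac12\Delta_xU=\theta\sum_{ij}b_{ij}\Big[\frac{g(\lambda_j)}{\lambda_i\lambda_j}+\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}\Big].$$

The last quotient means $\phi'(\lambda_i)$ when the eigenvalues coincide.

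**Time derivative.** Use $\dot M=\dot SS^{-1}M+MS^{-1}\dot S$ and $Mg'(M)=2\theta g(M)$ to get

$$\partial_tU=2\theta\,\mathrm{tr}\big[g(M)\,S^{-1}\dot KS^{-1}\big],\qquad\dot K=\frac\theta4\sum_l\big(Y_l^2K+2Y_lKY_l+KY_l^2\big).$$

With $A_l=SY_lS^{-1}=E_lM^{-1}$, this becomes

$$\partial_tU=\theta^2\sum_l\mathrm{tr}\big[g(M)(A_l^\top A_l+A_l^2)\big]=\theta^2\sum_{ij}b_{ij}\Big[\frac{g(\lambda_j)}{\lambda_j^2}+\frac{g(\lambda_j)}{\lambda_i\lambda_j}\Big].$$

**A scalar inequality.** Symmetrizing in $i,j$ gives $\partial_tU-\frac12\Delta_xU=\theta\sum_{ij}b_{ij}\Gamma(\lambda_i,\lambda_j)$, where

$$\Gamma(\lambda,\mu)=\theta\,\frac{|\lambda|^{2\theta-2}+|\mu|^{2\theta-2}}2-(1-\theta)\frac{|\lambda|^{2\theta}+|\mu|^{2\theta}}{2\lambda\mu}-\frac{\phi(\lambda)-\phi(\mu)}{\lambda-\mu}.$$

This function is symmetric, homogeneous, and unchanged when both signs are flipped. We may therefore take $\lambda=e^s$ and $\mu=\pm e^{-s}$ with $s\ge0$. Put $a=1-2\theta\in[0,1)$.

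For opposite signs,

$$\Gamma=\theta\cosh((1+a)s)+(1-\theta)\cosh((1-a)s)-\frac{\cosh(as)}{\cosh s}\ge0,$$

because the first two terms sum to at least one and the last quotient is at most one.

For equal signs and $s>0$,

$$\begin{aligned}\Gamma&=\tfrac{1-a}2\cosh((1+a)s)-\tfrac{1+a}2\cosh((1-a)s)+\frac{\sinh(as)}{\sinh s}\\&=\cosh s\,\cosh(as)\Big[\frac{\tanh(as)}{\tanh s}-a\Big]\ge0,\end{aligned}$$

by concavity of $\tanh$ on $[0,\infty)$. At $s=0$ the value is zero. ∎

## C PROOF OF THEOREM 4

### C.1 Two Lemmas

Let $\mathcal P_p$ be the space of real homogeneous polynomials of degree $p$, with inner product $\mathbb E[\psi(X)\psi'(X)]$. Let $R_{p,x}\in\mathcal P_p$ represent evaluation at $x$, and put $\Psi_{p,y}(x)=(x\cdot y)^p$. If a subspace $V$ has orthonormal basis $(\psi_j)$, define

$$\Lambda_V(x)=\|\Pi_VR_{p,x}\|^2=\sum_j\psi_j(x)^2 .$$

**Lemma 2.** *If $V$ is spanned by $\Psi_{p,y_1},\dots,\Psi_{p,y_n}$, then $\mathbb E\,\Lambda_V(X)^{1/e}\le2n(p+1)e^{-p/e}$.*

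*Proof.* Put $\theta=1/e$. Every $\psi\in V$ is the limit, as $h\to0$, of sums $\sum_ic_i((e^{hy_i\cdot x}-1)/h)^p$. These have at most $n(p+1)$ exponential terms. Theorem 3, dominated convergence and homogeneity give

$$\mathbb E|\psi(X)|^{2\theta}\le(n(p+1))^{1-\theta}\,\theta^{\theta p}\,\|\psi\|^{2\theta}.$$

Apply this to $\psi=\sum_j\zeta_j\psi_j$ with independent standard normal $\zeta_j$, and average over $\zeta$. The left side becomes $\mathbb E|\zeta_1|^{2\theta}\,\mathbb E\Lambda_V(X)^\theta$, and $\mathbb E|\zeta_1|^{2\theta}\ge1/2$. On the right, $\mathbb E\|\psi\|^{2\theta}\le n^\theta$ and $\theta^{\theta p}=e^{-p/e}$. ∎

**Lemma 3.** *Let $\xi$ be a standard Gaussian vector in a Euclidean space, and fix a vector $\mu$. A procedure makes a bounded number of adaptive exact linear measurements, whose span is $V$. Let $\mathbb P_0$ and $\mathbb P_\mu$ be the laws of its transcript on inputs $\xi$ and $\xi+\mu$. For every transcript event $\mathcal E$ and every $\delta>0$,*

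$$\mathbb P_\mu(\mathcal E)\le\mathbb P_0(\mathcal E)+\mathbb P_0(\|\Pi_V\mu\|>\delta)+\delta/2 .$$

*Proof.* Condition on the internal randomness. Halt just before the first measurement that would make $\|\Pi_V\mu\|>\delta$. Orthonormalize the measurements as they arrive, dropping redundant ones, to get vectors $o_1,o_2,\dots$.

Given the past, the answer to $o_j$ is $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\langle o_j,\mu\rangle,1)$ under $\mathbb P_\mu$. By the chain rule, the halted transcripts have relative entropy at most $\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. Apply this to the event "halted, or completed with $\mathcal E$". ∎

In both constructions below, put

$$W=\{p:|p-r^2|\le r^{3/2}\},\qquad\alpha=(1+r^{-1/4})^{-1}.$$

Let $k_v$ be the part of (3) with degrees in $W$. Chebyshev's inequality gives $\|k_v-k(rv,\cdot)\|_k\le r^{-1/2}$. We use $f=\alpha(\pm k_v+h)$, with a random background satisfying $\mathbb E\|h\|_k^2\le1/r$. By Markov's inequality, with probability $1-o(1)$,

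$$\|f\|_k\le1,\qquad\sup|f\mp k(rv,\cdot)|=o(1). \tag{9}$$

### C.2 Adaptive Strategies

Let $v=X/\|X\|$ and

$$\nu_p=\mathbb E\|X\|^{2p}=\prod_{i<p}(d+2i)\le d^pe^{p^2/d}.$$

Take standard Gaussian vectors $\xi_p\in\mathcal P_p$, independent of each other and of $X$. Define

$$G_p(y)=\langle\xi_p,\Psi_{p,y}\rangle,\qquad h(y)=e^{-\|y\|^2/2}\sum_{p\in W}\sqrt{\frac{q_p}{p!\,r\nu_p}}\;G_p(y).$$

The coefficients of $G_p$ have the same second-moment matrix as those of $y\mapsto(X\cdot y)^p$. Hence $\mathbb E|G_p(Z)|^2=p!\,\nu_p$, and $\mathbb E\|h\|_k^2\le1/r$. Take $f=\alpha(k_v+h)$.

Help the strategy by revealing each degree separately at every evaluation point $y$. Up to known factors, it then observes

$$\langle\xi_p+\beta_pR_{p,X},\Psi_{p,y}\rangle,\qquad\beta_p^2=r\nu_p/\|X\|^{2p}.$$

For fixed $X$, this is the setting of Lemma 3 with $\mu=(\beta_pR_{p,X})_{p\in W}$ and $V=\bigoplus_pV_p$. Here $V_p$ is spanned by the $\Psi_{p,y}$ at the $n$ evaluation points, and

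$$\|\Pi_V\mu\|^2=\sum_{p\in W}\beta_p^2\,\Lambda_{V_p}(X).$$

With probability $1-o(1)$, we have $\|X\|^2\ge(1-d^{-1/4})d$. Since $r^2=o(d)$, this gives $\beta_p^2\le e^{o(r^2)}$ uniformly on $W$.

Under $\mathbb P_0$, the transcript is independent of $X$. Lemma 2 and Markov's inequality therefore give

$$\mathbb P_0\big(\Lambda_{V_p}(X)>e^{-\kappa r^2}\big)\le2n(p+1)e^{(\kappa r^2-p)/e}\le e^{-(1-1/e)\kappa r^2+o(r^2)} .$$

A union bound over $W$ shows that $\|\Pi_V\mu\|\to0$ in probability under $\mathbb P_0$, averaged over $X$.

Let $\mathcal E=\{k(rv,\hat x)\ge(1-\epsilon)/2\}$. This event confines $v$ to a ball of radius $O(1/r)$ determined by $\hat x$. Under $\mathbb P_0$, the direction $v$ is uniform and independent of $\hat x$, so $\mathcal E$ has probability $o(1)$. Average Lemma 3 over $X$ and let $\delta\to0$ slowly. Then $\mathcal E$ also has probability $o(1)$ when the strategy runs on $f$.

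On (9), success implies $\mathcal E$ for large $r$. Some realization with $\|f\|_k\le1$ therefore has success probability $o(1)$. This proves (a).

### C.3 One-Batch Strategies

Here the background may depend on the peak's direction, because the design cannot react to it.

Let $v$ be uniform on the unit sphere, and let $\varsigma$ be an independent uniform sign. For $p\in W$, put $j=\lfloor p/2\rfloor$. In this subsection, give $\mathcal P_j$ the $L^2$ inner product of the uniform probability measure on the sphere. Take independent standard Gaussian vectors $\xi_p\in\mathcal P_j$, and define

$$\beta_p^2=\frac{2re^{p^2/(2d)}}{\binom pj},\qquad h(y)=e^{-\|y\|^2/2}\sum_{p\in W}\frac{\sqrt{q_p/p!}}{\beta_p}\,(v\cdot y)^{p-j}\langle\xi_p,\Psi_{j,y}\rangle .$$

Let $v'$ be an independent uniform unit vector, and put $t=v\cdot v'$. Wick's formula gives

$$\mathbb E_Z\big|(v\cdot Z)^{p-j}(v'\cdot Z)^j\big|^2=j!(p-j)!\sum_i\binom ji\binom{p-j}it^{2i}\le j!(p-j)!\,e^{p|t|}.$$

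The variable $t$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/d)$. So $\mathbb Ee^{p|t|}\le2e^{p^2/(2d)}$. The polynomial $\langle\xi_p,\Psi_{j,y}\rangle$ has the same coefficient second moments as $(v'\cdot y)^j$. It follows that $\mathbb E\|h\|_k^2\le1/r$.

Take $f=\alpha(\varsigma k_v+h)$. Reveal $v$, and reveal $\langle\xi_p+\varsigma\beta_pR_{j,v},\Psi_{j,y}\rangle$ for every $p\in W$ and every design point $y$. These data determine all the evaluations.

Let $V_p$ be the span of the $\Psi_{j,y}$ at the design points. Given $v$ and the design, the two signs produce Gaussian laws whose squared total variation distance is at most $\sum_p\beta_p^2\Lambda_{V_p}(v)$. The design is independent of $v$, so

$$\mathbb E\sum_p\beta_p^2\Lambda_{V_p}(v)\le n\sum_p\beta_p^2=n\,2^{-r^2+o(r^2)}=o(1).$$

No rule can therefore identify $\varsigma$ with probability above $1/2+o(1)$.

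On (9), success requires $k(rv,\hat x)\ge1-\epsilon-o(1)$ if $\varsigma=1$. If $\varsigma=-1$, then $f(0)=o(1)$, so success requires $k(rv,\hat x)\le\epsilon+o(1)$. Since $\epsilon<1/2$, a successful output identifies $\varsigma$. This proves (b). ∎

## D PROOF OF THEOREM 5

**(a)** Fix $c'\in(1/e,c)$. By Theorem 2, one run of radius $\sqrt j$, followed by an evaluation of its output, costs at most $Qe^{c'j}$, where $Q=Cd\epsilon^{-C}$. Put $\lambda=n(e^{c-c'}-1)/Q$.

For each integer $j\ge1$, perform $\lfloor\lambda e^{-cj}\rfloor$ independent runs, with centers drawn from $\pi$. Return the best evaluated output, or any point of $\mathcal X$ if there are no runs. The total cost is at most $\lambda Q\sum_{j\ge1}e^{-(c-c')j}=n$.

Let $\pi_j=\pi\{y:j-1\le\|x-y\|^2<j\}$. A run of radius $\sqrt j$ reaches $f(x)-\epsilon$ with probability at least $2\pi_j/3$. The probability that all runs fail is at most

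$$\exp\Big(-\tfrac23\sum_j\lfloor\lambda e^{-cj}\rfloor\pi_j\Big)\le\exp\Big(\tfrac23-\tfrac23\lambda e^{-c}m_c(x)\Big).$$

This gives (a) after enlarging $C$.

**(b)** Take $\mathcal X=B(0,r)$, $\pi=\delta_0$, $\epsilon=1/4$ and $d=\lceil r^3\rceil$. Let $n=\lfloor e^{c'r^2}\rfloor$ with $c<c'<1/e$. Since $m_c\ge e^{-cr^2}$ on $\mathcal X$, the claimed failure bound tends to zero. This contradicts Theorem 4(a).

**(c)** Put $M=20n$ and $R^2=8\log(100M)$. Suppose that $u_n$ serves $M$ points $x_1,\dots,x_M$ at pairwise distances at least $R$.

Let $a_i=k(x_i,\cdot)^{1/2}$. Completing the square gives

$$a_ia_j=e^{-\|x_i-x_j\|^2/8}\,k\big(\tfrac{x_i+x_j}2,\cdot\big).$$

With independent standard normal $\xi_{ij}$, define

$$h=\sum_{i\ne j}\xi_{ij}a_ia_j+\frac1{100M}\sum_i\xi_{ii}a_i^2,\qquad f^{(i)}=0.9\,(a_i^2+h).$$

Then $\mathbb E\|h\|_k^2\le10^{-4}$, so $\|h\|_k\le0.1$ with probability at least $0.99$. On that event $\|f^{(i)}\|_k\le1$, and $f^{(i)}(\hat x)\ge f^{(i)}(x_i)-1/2$ forces $\|\hat x-x_i\|<R/2$. Call this last event $\mathcal E_i$. The events $\mathcal E_i$ are disjoint, and $\mathcal E_i$ has probability at least $0.66$ on input $f^{(i)}$.

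Evaluations of $0.9h$ are linear measurements of $\xi$. Passing to $f^{(i)}$ shifts $\xi$ by a vector $\mu_i$. Let $L\subset\mathbb R^M$ be spanned by the vectors $(a_j(y))_j$ at the evaluation points. For the standard basis vectors $\mathbf e_i$, put $\ell_i=\|\Pi_L\mathbf e_i\|^2$. Then $\sum_i\ell_i\le n$.

If $\ell_i\le1/5$, set

$$b=\frac{\Pi_L\mathbf e_i-\ell_i\mathbf e_i}{1-\ell_i}.$$

This vector satisfies $b_i=0$ and $\|b\|^2=\ell_i/(1-\ell_i)\le1/4$. Moreover, $a_i^2=\sum_{j\ne i}b_ja_ia_j$ at every evaluation point. A shift of norm at most $1/2$ thus has the same measurements as $\mu_i$, so $\|\Pi_V\mu_i\|\le1/2$.

At most $5n$ indices have $\ell_i>1/5$. Averaging Lemma 3 over $i$, with $\delta=1/2$, gives

$$0.66\le\frac1M+\frac{5n}M+\frac14\le0.55,$$

a contradiction.

The points served by $u_n$ are therefore covered by at most $20n$ balls of radius $R$. Let $\pi^{(n)}$ be uniform on their centers, or arbitrary if no point is served. Put $\pi=\sum_{n\ge1}\pi^{(n)}/(n(n+1))$. Every point served by $u_n$ satisfies

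$$m_{1/2}(x)\ge\frac{e^{-R^2/2}}{20n^2(n+1)}\ge\frac1{40\cdot2000^4\,n^7}.$$

Rearranging proves (c). ∎
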